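\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbb{I}}

\begin{document}

\title{One note tunes the depolarizing choir:\\
a short proof of the Gaussian limit at fixed cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ahmed \emph{et al.} showed that, on symmetric inputs with a fixed excitation cutoff, the coherent information of $M$ uses of the qubit depolarizing channel converges to that of a bosonic thermal attenuator. We give a short proof. One channel is covariant under rotations and the other under displacements, so each is generated from its output on the vacuum by a commutator recursion. The two recursions have nearly the same coefficients and starting value, and we subtract one from the other. For fixed cutoff and fixed transmissivity $0<\eta<1$, this also improves the error to $O(1/M)$ in the cutoff diamond norm on typical spin sectors, and to $O(\log M/\sqrt M)$ in coherent information.
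\end{abstract}

\maketitle

The quantum capacity $Q$ of a channel is its optimal coherent information per use, in the limit of many uses~\cite{lloyd,shor,devetak}. Inputs spread over many uses can have positive coherent information when no single-use input does~\cite{dss}. Deciding whether $Q>0$ is therefore hard even for the qubit depolarizing channel
\begin{equation}
\cD_\eta(X)=\eta X+(1-\eta)\tr(X)\,\one/2,
\end{equation}
which has transmissivity $\eta$ and error probability $p=\frac34(1-\eta)$.

Recent lower bounds on its noise threshold $p_{\rm th}$ come from permutation-invariant inputs~\cite{bl,agarwal}. Ahmed, Bhalerao, Lee, Leditzky, Leung, Schaeffer and Smith~\cite{choir} linked these inputs to a bosonic limit. Their main theorem \cite[Theorem~6]{choir} concerns states of the symmetric subspace with at most $K$ excitations. For fixed $K$ and $M\to\infty$, the coherent information through $\cD_\eta^{\otimes M}$ converges uniformly to that through a thermal attenuator with transmissivity $\eta$ and $1/(2\eta)$ thermal photons. It rests on a diamond-norm limit in each typical spin sector \cite[Theorem~5]{choir}.

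We know of two earlier routes to this limit. The original one writes each sector channel as a mixture of losses followed by cloners. It proves that both the sector and the mixing parameter concentrate, and compares Kraus coefficients through relative-entropy bounds for hypergeometric and negative hypergeometric laws. The same authors later treated general qubit channels under an energy constraint \cite[Theorem~1]{land}. That proof integrates over coherent states, factors their outputs into raising, damping and lowering operators, and controls a binomial sum with complex weights. Its decoder discards the sector label, so by data processing it yields the lower bound on the coherent information, which is the half needed for capacities.

In this work, we prove Theorems~5 and~6 of~\cite{choir} by evaluating each channel on one input, the vacuum. Covariance generates all other outputs by a recursion, which we never need to solve. The proof uses no Kraus operators, cloners, coherent-state integrals or formulas for multiplicities. For fixed $K$ and $0<\eta<1$ it improves the sector error of~\cite{choir} from $O((\log M/M)^{1/4})$ to $O(1/M)$, and the coherent-information error from $O(M^{-1/4}\log^{5/4}M)$ to $O(M^{-1/2}\log M)$. We do not track how the constants grow with $K$, which the estimates in~\cite{choir} do. Since we need rotation covariance, we do not recover the other channels of~\cite{land}.

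The ingredients are familiar. A large spin approximates an oscillator by the formula of Holstein and Primakoff~\cite{hp}, and recursion by ladder operators is the textbook route to the Wigner--Eckart theorem. That the spin blocks of a product state are nearly thermal is known from local asymptotic normality~\cite{gk}. Our first step, the block decomposition, and our last, the use of entropy continuity, follow~\cite{choir}. Our contribution is the argument between them.

\medskip
\textit{Preliminaries ---}
Fix $0<\eta<1$ and put $r=(1-\eta)/(1+\eta)$. (At $\eta=1$ both channels are the identity, and at $\eta=0$ the attenuator is undefined.) Let $\cF$ be the Fock space with basis $\ket0,\ket1,\dots$, creation operator $a^\dagger\ket n=\sqrt{n+1}\,\ket{n+1}$ and number operator $\hat n$. We identify the symmetric subspace of $N$ qubits with $\cF_N=\operatorname{span}\{\ket0,\dots,\ket N\}$ by sending the Dicke state of weight $n$ to $\ket n$. We write $\|\cdot\|_{\diamond,K}$ for the diamond norm with inputs restricted to $\cF_K$.

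Schur--Weyl duality~\cite{gw} gives
\begin{equation}
(\mathbb C^2)^{\otimes M}\cong\bigoplus_{N}\cF_N\otimes\cP_{M,N},
\end{equation}
where the \emph{sector} $N\ge0$ runs over $M,M-2,\dots$. Collective rotations act irreducibly on $\cF_N$, with spin $N/2$, and trivially on $\cP_{M,N}$. Permutation-invariant operators have the form $\bigoplus_N X_N\otimes\one$. In particular, the raising operator $J=\sum_i\kb10_i$ and the Hamming weight $\hat w=\sum_i\kb11_i$ have as blocks the usual spin matrices,
\begin{align}
J_N\ket n&=\sqrt{(n+1)(N-n)_+}\;\ket{n+1},\label{eq:J}\\
\hat w_N&=(M-N)/2+\hat n.\label{eq:w}
\end{align}
Here $x_+=\max\{x,0\}$, so \eqref{eq:J} also extends $J_N$ by zero to all of $\cF$.

Let $\cL_T$ be the pure-loss channel of transmissivity $T$ and $\cA_G$ the quantum-limited amplifier of gain $G$. For $0<q\le1$ set
\begin{equation}
\cG_q=\cA_{\frac{1+\eta}{2\eta}}\circ\cL_{\frac{2\eta}{1+\eta}q}.
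\end{equation}
The thermal attenuator above is $\cG_\eta$. We use two standard properties of Gaussian channels~\cite{hw,weedbrook}. Loss fixes the vacuum, and an amplifier turns it into the thermal state with ratio $1-1/G$, which here equals $r$:
\begin{equation}\label{eq:vac}
\cG_q(\kb00)=\theta:=(1-r)\sum_{n\ge0}r^n\kb nn .
\end{equation}
Also, the displacements $W_\alpha=e^{\alpha a^\dagger-\bar\alpha a}$ pass through the channel, scaled by $\sqrt{GT}=\sqrt q$:
\begin{equation}\label{eq:disp}
\cG_q(W_\alpha XW_\alpha^\dagger)
=W_{\sqrt q\alpha}\,\cG_q(X)\,W_{\sqrt q\alpha}^\dagger .
\end{equation}

The coherent information of a state $\rho$ on $\cF_K$ is $I_c(\rho,\cN)=S(\cN(\rho))-S((\mathrm{id}\otimes\cN)(\psi))$, where $\psi$ purifies $\rho$ with a reference of dimension $K+1$. Logarithms are to base~2. All outputs below have finite mean photon number, hence finite entropy. The Alicki--Fannes--Winter inequality~\cite{af,winter} says that if two bipartite states have trace distance $\frac12\|\omega-\omega'\|_1\le t$, then the conditional entropies of a $(K+1)$-dimensional subsystem differ by at most
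\begin{equation}\label{eq:f}
f(t)=2t\log(K+1)+(1+t)\log(1+t)-t\log t .
\end{equation}
The conditioning system may be infinite-dimensional \cite[Proposition~4]{shirokov}. The function $f$ is increasing and concave on $[0,\infty)$, with $f(0)=0$. Thus
\begin{equation}\label{eq:afw}
|I_c(\rho,\cN)-I_c(\rho,\cN')|
\le f\big(\tfrac12\|\cN-\cN'\|_{\diamond,K}\big).
\end{equation}

\medskip
\textit{Main results ---}
We first split the output into sectors. This step is the argument of \cite[Theorem~1]{choir}, without the computation of the probabilities.

\begin{lemma}\label{lem:blocks}
There are probabilities $p_N>0$ and channels $\Phi_{M\to N}$ from $\cF_M$ to $\cF_N$ such that, for every operator $X$ on $\cF_M$,
\begin{equation}\label{eq:blocks}
\cD_\eta^{\otimes M}(X)=\bigoplus_N p_N\,\Phi_{M\to N}(X)
\otimes\frac{\one}{\dim\cP_{M,N}} .
\end{equation}
With $Z_N=1+r+\dots+r^N$, the vacuum has output
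\begin{equation}\label{eq:vacN}
\Phi_{M\to N}(\kb00)=\theta_N:=\frac1{Z_N}\sum_{n=0}^N r^n\kb nn .
\end{equation}
\end{lemma}

\begin{proof}
The output is permutation-invariant, so it has the form \eqref{eq:blocks} with completely positive maps $\Psi_N$ in place of $p_N\Phi_{M\to N}$. Since $\cD_\eta$ is unitarily covariant, the functional $X\mapsto\tr\Psi_N(X)$ is invariant under collective rotations. By Schur's lemma it equals $p_N\tr X$ for a constant $p_N$, and $\sum_Np_N=1$. Each qubit of the vacuum is mapped to a multiple of $\operatorname{diag}(1,r)$, so the vacuum output is a positive multiple of $r^{\hat w}$. By \eqref{eq:w}, its $N$th block is a positive multiple of $r^{\hat n}$. Hence $p_N>0$, and $\Phi_{M\to N}=\Psi_N/p_N$ is a channel satisfying \eqref{eq:vacN}.
\end{proof}

Next we show that the vacuum outputs determine both channels in the same way. Given $M$, $N$ and $q$, write
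\begin{gather*}
\Phi_{k,l}=\Phi_{M\to N}(\kb kl),\qquad
\Gamma_{k,l}=\cG_q(\kb kl),\\
B=J_N/\sqrt M,\qquad c_k=\sqrt{k(M-k+1)/M}.
\end{gather*}
We regard these operators as matrices in the Fock basis. Commutators with $a^\dagger$ are matrix commutators, in which each entry has at most two terms.

\begin{lemma}\label{lem:rec}
For $0\le k<M$ and $0\le l\le M$,
\begin{align}
c_{k+1}\,\Phi_{k+1,l}&=[B,\Phi_{k,l}]+c_l\,\Phi_{k,l-1},
\label{eq:recPhi}\\
\sqrt{k+1}\;\Gamma_{k+1,l}&=[\sqrt q\,a^\dagger,\Gamma_{k,l}]
+\sqrt l\;\Gamma_{k,l-1},\label{eq:recG}
\end{align}
where the last terms are absent if $l=0$.
\end{lemma}

\begin{proof}
Commutators are traceless, so $\cD_\eta([A,X])=\eta[A,X]=[A,\cD_\eta(X)]$ for all qubit operators $A,X$. Taking $A=\kb10$ on each qubit in turn and summing shows that $\cD_\eta^{\otimes M}$ commutes with $[J,\,\cdot\,]$. In sector $N$ this reads
\[
\Phi_{M\to N}([J_M,X])=[J_N,\Phi_{M\to N}(X)].
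\]
By \eqref{eq:J},
\[
\tfrac1{\sqrt M}[J_M,\kb kl]=c_{k+1}\kb{k+1}l-c_l\kb k{l-1},
\]
which gives \eqref{eq:recPhi}.

Now put $X=\kb kl$ in \eqref{eq:disp} and differentiate each matrix entry at $\alpha=0$. This is allowed because Fock vectors lie in the domains of the generators of $W_\alpha$. Combining the real and imaginary directions gives
\[
\cG_q([a^\dagger,X])=[\sqrt q\,a^\dagger,\cG_q(X)].
\]
Since $[a^\dagger,\kb kl]=\sqrt{k+1}\,\kb{k+1}l-\sqrt l\,\kb k{l-1}$, this is \eqref{eq:recG}.
\end{proof}

The vacuum also tells us which sectors matter.

\begin{lemma}\label{lem:conc}
$\sum_Np_N\,|N-\eta M|\le\sqrt M+(1-\eta)/\eta$.
\end{lemma}

\begin{proof}
Measure $N$ and $\hat n$ on the vacuum output. By \eqref{eq:w} this also measures $\hat w$, and the outcomes satisfy $N=(M-2w)+2n$. The output is a product state, so $M-2w$ is a sum of $M$ independent signs of mean $\eta$. Its variance is at most $M$, whence $\mathbb E|M-2w-\eta M|\le\sqrt M$. Given $N$, the law of $n$ is the truncated geometric law \eqref{eq:vacN}, so $2\,\mathbb E n\le2r/(1-r)=(1-\eta)/\eta$.
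\end{proof}

We now subtract the two recursions. Leaving $q$ free lets one estimate serve for both $q=N/M$ and $q=\eta$.

\begin{theorem}\label{thm:diamond}
For $0<\eta<1$ and each cutoff $K$ there is a constant $C=C(K,\eta)$ such that, for all $M\ge\max\{K,1\}$, all sectors $N$ and all $0<q\le1$,
\begin{equation}\label{eq:diamond}
\|\Phi_{M\to N}-\cG_q\|_{\diamond,K}\le C\delta,
\qquad \delta:=\frac{1+|N-qM|}{qM}.
\end{equation}
\end{theorem}

\begin{proof}
For a matrix $Y$ and an integer $d\ge0$ let
\[
|Y|_d=\sum_{m,n\ge0}(1+m+n)^d\,|Y_{mn}| .
\]
Then $\|Y\|_1\le|Y|_0$ and $|Y^\dagger|_d=|Y|_d$. In this proof, $Y=O(s)$ means that $|Y|_d\le C_d\,s$ for every $d$, with $C_d$ depending only on $d$, $K$ and $\eta$.

Call $V$ a \emph{shift of size $v$} if $V\ket n=v_n\ket{n+1}$ with $|v_n|\le v\,(n+1)^2$ for all $n$. With $v_{-1}=0$ we have
\[
[V,\kb mn]=v_m\kb{m+1}n-v_{n-1}\kb m{n-1},
\]
so $|[V,Y]|_d\le2^{d+1}v\,|Y|_{d+2}$. Therefore
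\begin{equation}\label{eq:rule}
Y=O(s)\quad\Longrightarrow\quad[V,Y]=O(vs).
\end{equation}

We compare the three pieces of data in the recursions. Note that $1/M\le\delta$. Also $1/(N+1)\le\delta$, because $qM\le(N+1)(1+|N-qM|)$.

(i) \emph{The coefficients.} For $1\le k\le K$ we have $c_k^2=1+(k-1)(M-k)/M\ge1$ and $0\le\sqrt k-c_k\le k^{3/2}/M\le K^{3/2}\delta$.

(ii) \emph{The shifts.} Both $B$ and $\sqrt q\,a^\dagger$ are shifts of size~$1$. Their difference is a shift of size $\delta$, since $|\sqrt x-\sqrt q|\le|x-q|/q$ for $x\ge0$, and so
\[
\left|\sqrt{\tfrac{(N-n)_+}{M}}-\sqrt q\right|
\le\frac{n+|N-qM|}{qM}\le(n+1)\,\delta .
\]

(iii) \emph{The starting values.} The $n$th entry of the diagonal matrix $\theta_N-\theta$ is $r^{n+N+1}/Z_N$ for $n\le N$, and $-(1-r)r^n$ for $n>N$. As $Z_N\ge(N+1)r^N$, in both cases its modulus is at most $(n+1)r^n/(N+1)$. Hence $\theta_N-\theta=O(\delta)$. Clearly $\theta=O(1)$.

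Put $E_{k,l}=\Phi_{k,l}-\Gamma_{k,l}$. We claim that
\begin{equation}\label{eq:claim}
\Gamma_{k,l}=O(1),\quad E_{k,l}=O(\delta)\qquad(0\le k,l\le K),
\end{equation}
and use induction on the sum of the indices. The pair $(0,0)$ is (iii). Taking adjoints exchanges the indices, so it suffices to treat a pair $(k+1,l)$. Equations \eqref{eq:recG} and \eqref{eq:rule} give $\Gamma_{k+1,l}=O(1)$. Subtracting \eqref{eq:recG} from \eqref{eq:recPhi} gives
\begin{align*}
c_{k+1}E_{k+1,l}={}&[B,E_{k,l}]+c_lE_{k,l-1}\\
&+[B-\sqrt q\,a^\dagger,\Gamma_{k,l}]+(c_l-\sqrt l)\,\Gamma_{k,l-1}\\
&+(\sqrt{k+1}-c_{k+1})\,\Gamma_{k+1,l}.
\end{align*}
Each term on the right is $O(\delta)$ by (i), (ii), \eqref{eq:rule} and the induction hypothesis. Since $c_{k+1}\ge1$, this proves \eqref{eq:claim}.

Finally, write an input with a reference system as $X=\sum_{k,l\le K}X_{k,l}\otimes\kb kl$. Each block has $\|X_{k,l}\|_1\le\|X\|_1$. So the diamond norm in \eqref{eq:diamond} is at most $\sum_{k,l\le K}|E_{k,l}|_0\le C\delta$.
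\end{proof}

For $N\ge1$, the choice $q=N/M$ gives
\begin{equation}\label{eq:sector}
\Big\|\Phi_{M\to N}-\cA_{\frac{1+\eta}{2\eta}}\circ
\cL_{\frac{2\eta}{1+\eta}\frac NM}\Big\|_{\diamond,K}\le\frac CN .
\end{equation}
The typical sectors of~\cite{choir} are those with $|N/M-\eta|\le\sqrt{(2\log M)/M}$. For large $M$ they all have $N\ge\eta M/2$. Thus \eqref{eq:sector} proves \cite[Theorem~5]{choir}, with error $2C/(\eta M)$.

The choice $q=\eta$ proves the main theorem, \cite[Theorem~6]{choir}.

\begin{theorem}\label{thm:main}
Fix $0<\eta<1$ and a cutoff $K$. For every $M\ge\max\{K,1\}$ and every state $\rho$ supported on the Dicke states of weight at most $K$,
\begin{equation}
\Big|I_c(\rho,\cD_\eta^{\otimes M})
-I_c\big(\rho,\cA_{\frac{1+\eta}{2\eta}}\circ
\cL_{\frac{2\eta^2}{1+\eta}}\big)\Big|\le\Delta_{M,K},
\end{equation}
where, with $f$ from \eqref{eq:f} and $C$ from Theorem~\ref{thm:diamond},
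\[
\Delta_{M,K}=f\Big(\frac{C}{\eta^2\sqrt M}\Big).
\]
In particular, $\Delta_{M,K}=O(\log M/\sqrt M)\to0$ as $M\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:blocks}, each of the two entropies in $I_c(\rho,\cD_\eta^{\otimes M})$ equals the average of the corresponding sector entropies plus $\sum_Np_N\log(\dim\cP_{M,N}/p_N)$. This last term cancels, leaving
\[
I_c(\rho,\cD_\eta^{\otimes M})=\sum_Np_N\,I_c(\rho,\Phi_{M\to N}).
\]
Let $t_N=\frac12\|\Phi_{M\to N}-\cG_\eta\|_{\diamond,K}$. Theorem~\ref{thm:diamond} and Lemma~\ref{lem:conc} give
\[
\sum_Np_Nt_N\le\frac C2\cdot\frac{\sqrt M+1/\eta}{\eta M}
\le\frac{C}{\eta^2\sqrt M}.
\]
By \eqref{eq:afw}, and since $f$ is concave and increasing, the difference of coherent informations is at most
\[
\sum_Np_Nf(t_N)\le f\Big(\sum_Np_Nt_N\Big)\le\Delta_{M,K}.\qedhere
\]
\end{proof}

\medskip
\textit{Consequence for the quantum capacity threshold ---}
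Suppose that a state $\rho$ with finite Fock support has $I_c(\rho,\cG_\eta)>0$. Then Theorem~\ref{thm:main} gives $Q(\cD_\eta)\ge I_c(\rho,\cD_\eta^{\otimes M})/M>0$ for large $M$. Reference~\cite{choir} reports such a state at $\eta=0.7294452$, found numerically, and deduces $p_{\rm th}\ge0.2029161$. Our proof replaces the analytic part of that deduction. We have not repeated the numerical part, and we claim no new threshold. The lower bound has since been raised to about $0.2196699$ by an analytic code for the Gaussian channel~\cite{land}.

\end{document}
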